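\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\us}{u_\star}
\newcommand{\hX}{\hat X}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{ridge}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\allowdisplaybreaks

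\title{A Sharp Rank Barrier for Learning PDEs with Backward SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-consistency losses for high-dimensional partial differential equations (PDEs) are biased when the backward stochastic differential equation (BSDE) is discretized by the Euler--Maruyama (EM) scheme. The Heun loss of Park and Tu removes this bias, but it requires the exact trace of a Hessian. We prove that no integrator can avoid such a cost. Say that a residual has \emph{rank} $k$ if it reads the model and its gradient only along a $k$-dimensional affine subspace of $\R^d$. We show that every least-squares loss built from linear, non-adaptive residuals of rank $k$ has a minimizer with error at least $c\,(1/k-1/d)$, on some smooth linear PDE and some model class containing its solution. The constant $c$ is universal, and the step size, order and weights of the scheme are arbitrary. Orthogonal noise attains this bound for every $k\le d$. Hence the rank needed for accuracy $\varepsilon$ is of order $\min\{d,1/\varepsilon\}$. We also show that, for semilinear PDEs with a Gaussian-smoothed initial law, minimizers of the ordinary $k$-step EM loss have error $O(1/k)$ at every horizon $k$. Thus EM is already optimal, up to a constant, among schemes of the same rank $k\le d/2$.
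\end{abstract}

\section{Introduction}

A neural network can be trained to solve a parabolic PDE by penalizing the square of a residual. Physics-informed neural networks (PINNs)~\cite{pinn} use the residual of the PDE itself. BSDE methods~\cite{ehj,raissi,nr} use the residual of It\^o's formula along simulated paths. In high dimension the second choice is much cheaper, because the random path accounts for the second-order term and only gradients of the network are needed.

Park and Tu~\cite{pt} discovered a defect in this approach. The one-step EM loss contains a Hessian penalty that does not vanish with the step size. They removed it by passing to Stratonovich form and integrating with the Heun scheme. The Stratonovich driver, however, contains the trace of the Hessian, and a later study measured a training time about $43$ times that of EM~\cite{seo}. Park and Tu name randomized trace estimation and other integrators as possible ways to lower the cost. They also leave open the analysis of multi-step EM losses at intermediate horizons. Behind both points is one question: how accurate can a squared residual loss be if it is not allowed to pay for the whole Hessian?

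We answer this question up to universal constants. The answer is governed by the \emph{rank} $k$ of the scheme, which is the number of spatial directions explored by a single residual before it is squared. The best worst-case error at rank $k$ is of order
\[
\frac1k-\frac1d .
\]
The lower bound (Theorem~\ref{thm:barrier}) is our main result. It covers Runge--Kutta, multi-step and branching discretizations of the BSDE, as well as PINNs with randomized Laplacians, and it extends to $L^p$ losses. It assumes no consistency or stability of the scheme. It concerns the learned function, so it also rules out schemes whose loss values are biased in a way that happens to leave the minimizers in place. In particular, the Heun loss owes its consistency to the exact trace. If that trace is replaced by a few random probes inside the square, the bias returns.

We complement the barrier with two upper bounds. First, orthogonal noise attains it at every rank (Theorem~\ref{thm:orth}). With blocks of $d$ orthogonal increments, the plain It\^o EM loss becomes asymptotically unbiased, using one trajectory and no second derivatives. Second, with the usual Gaussian noise, minimizers of the $k$-step EM loss have error $O(1/k)$, from the one-step loss up to the full horizon (Theorem~\ref{thm:em}). This holds for variable coefficients and nonlinear drivers, with no bound on the derivatives of the network.

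\section{Related Work}

The closest work is~\cite{pt}, which expands the EM and Heun losses at a fixed smooth function. Seo, Lee and Lee~\cite{seo} give such expansions for multi-shot EM and for the shotgun loss of~\cite{shotgun}, where averaging $k$ samples divides the penalty by $k$. Zhao and Long~\cite[Proposition~3.1]{zl} show that a solution with nonzero Hessian is not a local minimizer of the limiting one-step loss, and they analyze a correction that uses the full Hessian. A similar bias is known for PINNs with randomized derivatives~\cite{hte,sdgd,rs}, and it is an instance of the double-sampling problem in reinforcement learning~\cite{baird}. Each of these results treats a particular loss. We know of no earlier lower bound that holds over all integrators.

Two cheap remedies give up the minimization of a single squared residual. One multiplies two independent residuals~\cite{baird,rs,seo}, so that the sampled loss is neither nonnegative nor convex. The other freezes part of the residual, as in backward regression~\cite{hpw}. Our barrier shows that some such departure is necessary.

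For upper bounds, the a posteriori estimates of~\cite{bs,hl} control the error by the square root of the full-horizon loss. Used with the $k$-step loss, this argument gives $O(k^{-1/2})$. We use a block version of those estimates, and improve the rate to $O(1/k)$ by an integration by parts in the spirit of~\cite{bt,gl}.

Finally, Wimmer, Wu and Zhang~\cite{wwz} prove that estimating a trace from $k$ quadratic-form queries has variance $\Omega(1/k)$ in high dimension, and that random orthogonal queries are the best linear non-adaptive unbiased estimator. We take the orthogonal construction from them. Hiding the trace in unqueried directions is also a familiar idea in that literature. A variance bound does not by itself locate the minimizers of a loss, and most of our proof is devoted to that step.

\section{Background and Problem Setup}\label{sec:setup}

We normalize the time horizon to one and study
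\begin{equation}\label{eq:pde}
R[u]:=\cL u-h[u]=0\ \text{ on }\R^d\times[0,1],\qquad u(\cdot,1)=\phi,
\end{equation}
where $\cL u:=\partial_tu+\frac12\tr(g^\top\nabla^2u\,g)+\ip{f}{\nabla u}$ and $h[u](x,t):=h_0(x,t,u,\nabla u)$. A function is called \emph{smooth} if it and all its derivatives are bounded. We write $\|\cdot\|_{C^m}$ for the largest supremum norm of a partial derivative in $(x,t)$ of order at most $m$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Throughout, $f$ and $g$ are smooth, \eqref{eq:pde} has a smooth solution $\us$, and the continuous driver satisfies
\begin{equation}\label{eq:lip}
|h_0(x,t,y,z)-h_0(x,t,y',z')|\le K\big(|y-y'|+|g(x,t)^\top(z-z')|\big).
\end{equation}
The forward SDE is $\rmd X_t=f\,\rmd t+g\,\rmd W_t$ with $X_0\sim\mu_0$. We say that $\mu_0$ is \emph{$s$-smoothed} if it is the convolution of some probability measure with $\sN(0,s^2I_d)$, where $s>0$. We also set $\Gamma[u]:=g^\top\nabla^2u\,g$.

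\paragraph{Multi-step EM losses.} Let $\tau=1/N$ and $t_n=n\tau$. The EM chain and its one-step residuals are
\begin{align*}
\hX_{n+1}&=\hX_n+\tau f(\hX_n,t_n)+\sqrt\tau\,g(\hX_n,t_n)w_n,\qquad \hX_0\sim\mu_0,\\
r_n[u]&:=u(\hX_{n+1},t_{n+1})-\big(u+\tau h[u]+\sqrt\tau\ip{g^\top\nabla u}{w_n}\big)(\hX_n,t_n),
\end{align*}
with independent $w_n\sim\sN(0,I_d)$. Let $k$ divide $N$. For an offset $a\in\{0,\dots,k-1\}$, the \emph{cut points} are $0$, $N$ and the integers between them that are congruent to $a$ modulo $k$. Consecutive cut points define a family $\mathcal P_a$ of blocks $[m,m')$. For a set $\cA$ of offsets, put
\begin{equation}\label{eq:loss}
L_{k,\tau}(u):=\frac1{|\cA|}\sum_{a\in\cA}\frac1{k\tau}\sum_{I\in\mathcal P_a}\E\Big(\sum_{n\in I}r_n[u]\Big)^2 .
\end{equation}
The \emph{aligned} loss, $\cA=\{0\}$, is the $k$-step loss of~\cite{pt} up to normalization. The \emph{shifted} loss uses all $k$ offsets, and corresponds to the random starting times of~\cite{nr}. For $k=1$, Park and Tu prove that
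\[
L_{1,\tau}(u)=\int_0^1\E\big[R[u]^2+\tfrac12|\Gamma[u]|^2\big](X_t,t)\,\rmd t+O(\tau^{1/2}).
\]

\paragraph{The resolution of a loss.} A \emph{candidate} is a smooth $u$ with $u(\cdot,1)=\phi$. We define
\[
\err(u):=\|u(\cdot,0)-\us(\cdot,0)\|_{L^2(\mu_0)},\qquad
\res(L):=\sup\{\err(u):u\text{ a candidate},\ L(u)\le L(\us)\}.
\]
If a class of candidates contains $\us$, then every minimizer of $L$ over it has error at most $\res(L)$. Conversely, if $L(u)\le L(\us)$, then $u$ is a minimizer over $\{\us,u\}$. So $\res(L)$ is exactly the worst-case error of a population minimizer over well-specified model classes. When $L$ is a convex quadratic, restricting to one-parameter affine classes changes this by at most a factor of two, since $L(\us+a(u-\us))$ then has a minimizer $a\ge1/2$.

\section{The Rank Barrier}\label{sec:barrier}

\subsection{Schemes and Their Rank}

\begin{defn}\label{def:scheme}
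A \emph{scheme} with exponent $p\ge2$ is a random pair $(\sA,\sB)$ of linear functionals, each a finite linear combination of point values of a function and its partial derivatives on $\R^d\times[0,1]$. Its law may depend on $f$, $g$ and $\mu_0$, but not on $h_0$ or the candidate. We require that $\|\sA v\|_p+\|\sB v\|_p\le M\|v\|_{C^m}$ for all smooth $v$ and some finite $M,m$. The loss of the scheme is
\[
L(u):=\E\,\big|\sA u-\sB h[u]\big|^p .
\]
The scheme has \emph{rank at most $k$} if for each realization there is an affine subspace $V\subseteq\R^d$ of dimension at most $k$ such that $\sA v=\sB v=0$ whenever $v$ and $\nabla v$ vanish on $V\times[0,1]$.
\end{defn}

A weighted sum of several residual losses is again a scheme, obtained by choosing one term at random. Terminal penalties vanish on candidates and can be ignored. The following examples describe the scope of the definition.
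\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A residual that combines values of $u$, $\partial_tu$, $\nabla u$ and $h[u]$ at $k+1$ spatial points has rank at most $k$, wherever the points lie. This includes~\eqref{eq:loss} and multi-shot EM with $k$ shots.
\item The squared PINN residual with $k$ Hutchinson probes~\cite{hte} or $k$ sampled coordinates~\cite{sdgd} has rank at most $k$.
\item For $f=0$ and $g=I_d$, the stages of a Runge--Kutta step driven by one Brownian increment lie on a line. Without second derivatives it has rank at most one, however many stages it has.
\item PINNs and Heun-BSDE have rank $d$, since they evaluate the Laplacian. With $k$ probes in place of each of its two Laplacians, the Heun loss in the setting of (c) has rank at most $2k+1$.
\end{enumerate}

\paragraph{Test problems.} Let $\rn{v}$ be the infimum of $\sum_i\|U_i\|_{C^4}$ over finite representations $v(x,t)=\sum_iU_i(\ip{\omega_i}{x},t)$ with unit vectors $\omega_i$ and smooth $U_i$. A \emph{test problem} is an equation
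\begin{equation}\label{eq:test}
\partial_tu+\tfrac12\Delta u=\ip{b}{\nabla u}+q(x,t),\qquad u(\cdot,1)=0,
\end{equation}
with a constant vector $|b|\le1$ and a smooth solution satisfying $\rn{\us}\le1$. Here $f=0$, $g=I_d$, and the right side is $h[u]$. This driver does not depend on the value of $u$, so the reset and no-reset variants of~\cite{pt} coincide.

\subsection{A Lower Bound for Every Scheme}

Take $f=0$ and $g=I_d$, and call $\sT v:=\sA v-\sB\cL v$ the \emph{truncation error} of the scheme. Our first result says that a scheme of low rank cannot respond to a plane wave in the driver without making a truncation error on that wave.

\begin{lemma}\label{lem:wave}
Consider a scheme of exponent $p$ and rank at most $k$, and let $k<D\le d$. Independently of the scheme and of each other, draw $\xi\sim\sN(0,I_D/D)$ in $\R^D\subseteq\R^d$ and $\varphi$ uniform on $[0,2\pi)$. For smooth $\psi$, the wave $v(x,t)=\psi(t)\cos(\ip\xi x+\varphi)$ satisfies
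\begin{equation}\label{eq:lambda}
\E|\sT v|^p\ge\lambda^{p/2}\,\E|\sB v|^p,\qquad\lambda:=\frac{D-k}{2(p-1)D^2}.
\end{equation}
\end{lemma}

A truncation error could be harmless. In ordinary regression, for example, noise raises the loss without moving its minimizer. The next theorem shows that this cannot happen for all test problems at once.

\begin{theorem}[Rank barrier]\label{thm:barrier}
For every $p\ge2$ there is $c_p>0$ with the following property. Let $d\ge p+1$, let $1\le k<d$, and let $\mu_0$ be any probability measure. For every scheme of exponent $p$ and rank at most $k$, there are a test problem and a candidate $u$ such that
\[
L(u)\le L(\us)\qquad\text{and}\qquad\err(u)\ge c_p\Big(\frac1k-\frac1d\Big).
\]
Moreover, $\us$ is a single plane wave, $u-\us$ is a sum of at most two plane waves, and $\rn{u-\us}\le1$.
\end{theorem}

The constant does not depend on the numbers $M,m$ in Definition~\ref{def:scheme}. Hence the bound is uniform over step sizes, orders and weights.

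The proof has two further ingredients. First, by varying $b$, we write the truncation error itself as a combination of changes in the residual that candidates can produce. It therefore cannot be orthogonal to all such changes. Second, this identity costs one time derivative, and a scheme may weigh that derivative far more heavily than the original wave. We control the whole sequence of derivatives with a quadratic recursion, similar to those of De Giorgi--Moser iteration. A scheme that beat the bound would have to grow doubly exponentially along the sequence, which is impossible. Appendix~\ref{app:barrier} contains both proofs.

For $p=2$, enlarging the model class does not remove the error when it is measured in the seminorm of the loss. Write $|e|_L^2$ for the quadratic part of $L(\us+e)$. If $\hat u$ minimizes $L$ over any affine class containing $\us$ and $u$, then $L=L(\hat u)+|\cdot-\hat u|_L^2$ on that class. Thus $|u-\hat u|_L\le|\us-\hat u|_L$, and so $|\hat u-\us|_L\ge\frac12|u-\us|_L$.

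\subsection{Orthogonal Noise Attains the Barrier}

Let $d\ge2$ and $1\le k\le d$. An \emph{orthogonal block} $(w^1,\dots,w^k)$ consists of the first $k$ columns of a Haar orthogonal matrix, multiplied by $\sqrt d$. With such a block independent of $(X_t)$, define the rank-$k$ loss
\[
L_k^\perp(u):=\int_0^1\E\Big[\Big(\partial_tu+\ip f{\nabla u}+\frac1{2k}\sum_{i=1}^k\ip{w^i}{\Gamma[u]w^i}-h[u]\Big)^2(X_t,t)\Big]\rmd t .
\]
Let $L_{k,\tau}^\perp$ be the aligned EM loss~\eqref{eq:loss} in which each block of $k$ increments is an independent orthogonal block. It uses a single trajectory and only first derivatives of $u$. For a symmetric matrix $S$, write $S^\circ:=S-(\tr S/d)I_d$.

\begin{lemma}\label{lem:orth}
With $\gamma_k:=\frac{d(d-k)}{2k(d-1)(d+2)}\le\frac12\big(\frac1k-\frac1d\big)$, we have
\begin{equation}\label{eq:orth}
L_k^\perp(u)=\int_0^1\E\big[R[u]^2+\gamma_k|\Gamma[u]^\circ|^2\big](X_t,t)\,\rmd t .
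\end{equation}
As $\tau\to0$, $L^\perp_{k,\tau}\to L_k^\perp$ uniformly on any set of candidates on which $\|u\|_{C^3}$ and the supremum norm and Lipschitz constant of $h[u]$ are bounded.
\end{lemma}

Since $\gamma_d=0$, the EM loss with $d$ orthogonal increments converges to the PINN loss along the forward SDE. This is the property that~\cite{pt} obtains from Heun integration. For smaller $k$ we have the following bound on the learned function.

\begin{theorem}\label{thm:orth}
Let $f=0$ and $g=I_d$, let $\mu_0$ be $s$-smoothed, and suppose that $|\nabla^j\us|\le1$ for $j=2,3,4$. If a candidate satisfies $L_k^\perp(u)\le L_k^\perp(\us)+\varepsilon^2$ with $\varepsilon\ge0$, then
\[
\err(u)\le C\Big(\frac1k-\frac1d+\varepsilon\Big),
\]
where $C$ depends only on $K$ and $s$.
\end{theorem}

The proofs are in Appendix~\ref{app:orth}. By Lemma~\ref{lem:orth}, minimizers of $L_{k,\tau}^\perp$ over any such bounded set containing $\us$ satisfy this bound with $\varepsilon\to0$ as $\tau\to0$. Test problems meet the hypotheses with $K=1$, so the two theorems match.

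\begin{cor}\label{cor:minimax}
Let $\mu_0=\sN(0,I_d)$, $d\ge3$ and $1\le k\le d$. With universal constants $c,C>0$,
\[
c\Big(\frac1k-\frac1d\Big)\le\inf_{\substack{\text{schemes with }p=2\\ \text{and rank}\,\le k}}\ \sup_{\text{test problems}}\res(L)\le C\Big(\frac1k-\frac1d\Big).
\]
In particular, the least rank $k\ge1$ that guarantees error $\varepsilon\in(0,1]$ is of order $\min\{d,1/\varepsilon\}$.
\end{cor}

\section{Sharp Rates for Multi-Step EM Losses}\label{sec:em}

We return to Gaussian noise and general coefficients. For smooth $v$, the one-step truncation error is
\[
\rho_n[v]:=v(\hX_{n+1},t_{n+1})-\big(v+\tau\cL v+\sqrt\tau\ip{g^\top\nabla v}{w_n}\big)(\hX_n,t_n),
\]
so that $r_n[\us]=\rho_n[\us]$. Let $\cF_n:=\sigma(\hX_0,w_0,\dots,w_{n-1})$. The variable $\rho_n[v]$ has size $\tau$ and is nearly centered given the past. The key fact is that it is also nearly centered given the \emph{next} state.

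\begin{lemma}\label{lem:step}
Let $\mu_0$ be $s$-smoothed and let $v$ be smooth. For all $n<N$,
\[
\text{(i) }\ |\E[\rho_n[v]\mid\cF_n]|\le C\tau^2,\qquad
\text{(ii) }\ |\E[\rho_n[v]w_n\mid\cF_n]|\le C\tau^{3/2},\qquad
\text{(iii) }\ \|\E[\rho_n[v]\mid\hX_{n+1}]\|_2\le C\tau^2 .
\]
Here $C$ depends only on $d$, $s$, $\|f\|_{C^3}$, $\|g\|_{C^3}$ and $\|v\|_{C^4}$. If $f=0$, $g=I_d$ and $\rn v\le1$, it depends only on $s$.
\end{lemma}

Consequently the values of a network, however rough it is, can correlate only weakly with the truncation error.

\begin{theorem}\label{thm:em}
Let $\mu_0$ be $s$-smoothed. Let $L_{k,\tau}$ be the shifted loss, or the aligned loss if $h_0$ does not depend on $y$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There are $C,\tau_0>0$ such that, for all $\tau\le\tau_0$, all $k$ dividing $N$ and all $\varepsilon\ge0$, every candidate with $L_{k,\tau}(u)\le L_{k,\tau}(\us)+\varepsilon^2$ satisfies
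\[
\err(u)+\Big(\tau\sum_{n<N}\E\big|g^\top\nabla(u-\us)\big|^2(\hX_n,t_n)\Big)^{1/2}\le C\Big(\frac1k+\varepsilon\Big).
\]
If $f=0$, $g=I_d$ and $\rn\us\le1$, then $C$ and $\tau_0$ depend only on $K$ and $s$.
\item If $\int_0^1\E|\Gamma[\us](X_t,t)|^2\rmd t>0$, there is $c>0$ such that $\res(L_{k,\tau})\ge c/k$ whenever $k\tau\le c$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:em} contains the proofs. The theorem shows that the bias is determined by the number of steps in a residual, so a horizon of length $H=k\tau$ gives error $O(\tau/H)$. At $k=N$ the error is $O(\tau)$, although the a posteriori bounds of~\cite{bs,hl} give only $O(\tau^{1/2})$. On test problems with $d\ge3$ and $k\le d/2$, Theorem~\ref{thm:barrier} shows that no least-squares scheme of rank $k$ improves on part (a) by more than a constant factor.

\section{Conclusion and Future Work}

We determined the accuracy that a least-squares PDE loss can reach when each residual explores $k$ of the $d$ spatial directions. The optimal worst-case error is of order $1/k-1/d$. Multi-step EM reaches it for $k\le d/2$, and orthogonal noise reaches it for all $k$. In this worst-case sense, a rank of order $d$ is needed exactly when the target accuracy is of order $1/d$ or smaller. It remains open whether the barrier holds for all convex sample losses, and how much can be gained from probe directions that adapt to the network.

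\appendix

\section{Limitations}

\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Scope of the barrier.} The lower bound is a worst case over test problems and well-specified model classes. It does not cover products of independent residuals, frozen targets, auxiliary Hessian networks, or schemes whose sampling or coefficients adapt to the network or the driver. Its constant is small and has not been optimized.
\item \emph{Scope of the upper bounds.} They assume a smoothed initial law and a decoupled forward SDE. We prove dimension-free constants only for Brownian dynamics. The limit in Lemma~\ref{lem:orth} is taken at fixed $d$.
\item \emph{Population analysis.} We do not study finite samples or optimization, and we report no experiments. The deterioration at long horizons observed in~\cite{pt} is not a feature of the well-specified population problem in Theorem~\ref{thm:em}, and we do not explain it.
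\end{enumerate}

\section{Proofs of Main Results}

\subsection{Auxiliary results}

\begin{prop}\label{prop:lp}
For $p\ge2$ and real $F,G\in L^p$, put $J_F(G):=\|F\|_p^{2-p}\,\E[|F|^{p-2}FG]$, with $J_0:=0$. Then $J_F(F)=\|F\|_p^2$ and
\[
\|F+G\|_p^2\le\|F\|_p^2+2J_F(G)+(p-1)\|G\|_p^2 .
\]
\end{prop}
\begin{proof}
This is the standard smoothness inequality for $L^p$. It is immediate when $F,G$ are linearly dependent. Otherwise $a\mapsto\|F+aG\|_p^2$ is twice differentiable, with derivative $2J_F(G)$ at zero. Its second derivative is at most $2(p-1)\|F+aG\|_p^{2-p}\E[|F+aG|^{p-2}G^2]$, which H\"older's inequality bounds by $2(p-1)\|G\|_p^2$.
\end{proof}

\begin{prop}\label{prop:chi}
Let $\chi(t):=\exp(1-1/(1-t))$ on $[0,1)$ and $\chi(1):=0$. Then $\chi(0)=1$, all derivatives of $\chi$ vanish at $t=1$, and $|\chi^{(j)}|\le3^{j+1}(j!)^2$.
\end{prop}
\begin{proof}
Put $r=1-t$. On the complex circle $|z-r|=r/2$ we have $\operatorname{Re}(1/z)\ge a:=2/(3r)$. Cauchy's estimate gives $|\chi^{(j)}(t)|\le3\,j!\,(3a)^j\exp(-a)$. This tends to zero as $t\to1$, and $a^j\exp(-a)\le j!$.
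\end{proof}

\subsection{Proofs of Lemma~\ref{lem:wave} and Theorem~\ref{thm:barrier}}\label{app:barrier}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Fix a realization of $(\sA,\sB)$, its subspace $V$, and a point $x_0\in V$. Let $E$ be the space of vectors in $\R^D$ orthogonal to $V-x_0$. Its dimension $n$ is at least $D-k$. Write $\xi=\xi'+G/\sqrt D$, where $\xi'\perp E$ and $G$ is standard Gaussian in $E$. Put $\varphi':=\varphi+\ip G{x_0}/\sqrt D$ modulo $2\pi$. Then $\xi'$, $\varphi'$ and $G$ are independent, and we condition on the first two.

Since $\ip G{x-x_0}$ vanishes on $V$, the function $\cos(\ip\xi x+\varphi)$ has the same values and gradient on $V$ as
\[
\cos(\ip{\xi'}x+\varphi')-D^{-1/2}\ip G{x-x_0}\sin(\ip{\xi'}x+\varphi').
\]
The rank condition applies to their difference times any smooth function of $t$, after multiplying by a spatial cutoff equal to one near the evaluation points. Hence $\sA v$, $\sB v$ and $\sB\partial_tv$ are affine in $G$. Write $\sB v=a+\ip cG$. Because $\cL v=\partial_tv-\frac12(|\xi'|^2+|G|^2/D)v$,
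\[
\sT v=(\text{an affine function of }G)+\frac1{2D}\Big[a\,(|G|^2-n)+\ip cG\,(|G|^2-n-2)\Big].
\]
We have $\E[G_1^2|G|^2]=n+2$ and $\E[G_1^2|G|^4]=(n+2)(n+4)$. Together with parity, this shows that the two terms in brackets are orthogonal to each other and to all affine functions, and that their second moments are $2na^2$ and $2(n+2)|c|^2$. Therefore
\[
(\E_G|\sT v|^p)^{2/p}\ge\E_G(\sT v)^2\ge\frac n{2D^2}(a^2+|c|^2)\ge\lambda\big(a^2+(p-1)|c|^2\big)\ge\lambda\,(\E_G|\sB v|^p)^{2/p}.
\]
The last step is Gaussian hypercontractivity for affine functions, $\|a+\ip cG\|_p^2\le a^2+(p-1)|c|^2$. Raise the inequality to the power $p/2$ and integrate over the remaining variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Constants $C,C',C''\ge1$ in this proof depend only on $p$. Let $\ell=\lceil p+1\rceil$ and $D=\min\{d,\ell k\}$, so that $D\ge p+1$ and $D>k$. For either value of the minimum, $(D-k)/D^2\ge\frac1{2\ell}(\frac1k-\frac1d)$. It therefore suffices to obtain an error of order $\lambda$, where $\lambda\le1$ is defined in~\eqref{eq:lambda}.

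Below, $\|\cdot\|_p$ is taken over the randomness of the scheme only. Set $\sM_be:=\sA e-\sB\ip b{\nabla e}$. Every smooth $\us$ with $\us(\cdot,1)=0$ and $\rn\us\le1$, together with every $|b|\le1$, defines a test problem through $q=\cL\us-\ip b{\nabla\us}$. For this problem,
\begin{equation}\label{eq:affine}
L(\us+e)=\|\sT\us+\sM_be\|_p^p .
\end{equation}

\paragraph{Step 1: a hierarchy of waves.} With $(\xi,\varphi)$ as in Lemma~\ref{lem:wave}, define
\[
v_j:=\chi^{(j)}(t)\cos(\ip\xi x+\varphi),\qquad\tilde v_j:=\chi^{(j)}(t)\sin(\ip\xi x+\varphi).
\]
In this proof a \emph{wave} is a multiple of one of these functions, for any $j,\xi,\varphi$. By Proposition~\ref{prop:chi}, waves vanish at $t=1$, and
\[
\rn{v_j},\ \rn{\tilde v_j}\le\kappa_j(1+|\xi|)^4,\qquad\kappa_j:=3^{j+5}((j+4)!)^2.
\]
Put
\[
s_j(\xi,\varphi):=\|\sT v_j\|_p+\|\sT\tilde v_j\|_p+\|\sB v_j\|_p+\|\sB\tilde v_j\|_p,\qquad\sigma_j:=(\E_{\xi,\varphi}s_j^p)^{1/p}.
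\]
The functions $v_j$ and $\tilde v_j$ have the same law, so Lemma~\ref{lem:wave} gives
\begin{equation}\label{eq:sigma}
\sigma_j\le4\lambda^{-1/2}\big(\E_{\xi,\varphi}\|\sT v_j\|_p^p\big)^{1/p}.
\end{equation}
We have $\cL v_j=v_{j+1}-\frac12|\xi|^2v_j$, and likewise for $\tilde v_j$. Since $\sM_by=\sT y+\sB\cL y-\sB\ip b{\nabla y}$, it follows that
\begin{equation}\label{eq:Mb}
\|\sM_by\|_p\le(1+|\xi|)^2(s_j+s_{j+1})\qquad\text{for }y\in\{v_j,\tilde v_j\},\ |b|\le1 .
\end{equation}

\paragraph{Step 2: a direction visible at time zero.} Let $\alpha:=\sigma_0+\sigma_1$. By Markov's inequality, $|\xi|>2$ has probability at most $1/4$, and $s_0+s_1>2\alpha$ has probability at most $1/2$. Choose $(\xi,\varphi)$ outside both events. At $t=0$ we have $v_0^2+\tilde v_0^2=1$, so one of these two waves has $L^2(\mu_0)$ norm at least $2^{-1/2}$ there. Divide it by $81\kappa_0$ and call the result $e_\circ$. By~\eqref{eq:Mb}, with $c_0:=(81\sqrt2\,\kappa_0)^{-1}$,
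\[
\rn{e_\circ}\le1,\qquad\|e_\circ(\cdot,0)\|_{L^2(\mu_0)}\ge c_0,\qquad\|\sM_be_\circ\|_p\le\alpha\quad\text{for all }|b|\le1 .
\]
The function $e_\circ$ stays fixed from now on.

\paragraph{Step 3: approximate orthogonality.} Suppose that $\theta\in(0,1/2]$ has the following property.
\begin{quote}
$(*)$ For every test problem whose solution is a wave, and every sum $e$ of at most two waves with $\rn e\le1$ and $\|e(\cdot,0)\|_{L^2(\mu_0)}\ge c_0\theta$, we have $L(\us+e)>L(\us)$.
\end{quote}
We will show that $\theta\ge\lambda/C''$. Then $(*)$ fails at $\theta=\lambda/(2C'')$, which proves the theorem.

Fix such a test problem and write $J=J_{\sT\us}$. Applying $(*)$, \eqref{eq:affine} and Proposition~\ref{prop:lp} to both $e$ and $-e$ gives
\begin{equation}\label{eq:pm}
2|J(\sM_be)|<(p-1)\|\sM_be\|_p^2
\end{equation}
for every $e$ as in $(*)$. The choice $e=\theta e_\circ$ shows that $\alpha>0$ and $2\theta|J(\sM_be_\circ)|\le(p-1)\theta^2\alpha^2$.

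Now let $y$ be a wave with $\rn y\le1$, and put $\eta:=\theta\alpha/(\alpha+\|\sM_by\|_p)\le\theta$. By the triangle inequality, at least one of $e=\eta y\pm\theta e_\circ$ is admissible in $(*)$. Both satisfy $\|\sM_be\|_p\le2\theta\alpha$. Thus~\eqref{eq:pm} yields $2\eta|J(\sM_by)|\le5(p-1)\theta^2\alpha^2$, and so $|J(\sM_by)|\le3p\,\theta\alpha(\alpha+\|\sM_by\|_p)$. By homogeneity, any waves $v,y$ with ridge norms at most $r$ satisfy
\begin{equation}\label{eq:orthog}
|J_{\sT v}(\sM_by)|\le3p\,\theta\alpha\,r\,(\alpha r+\|\sM_by\|_p)\qquad\text{for all }|b|\le1 .
\end{equation}

\paragraph{Step 4: testing the truncation error against itself.} For $\xi\ne0$, take $b=\xi/|\xi|$. Then $\ip b{\nabla\tilde v_i}=|\xi|v_i$, so $\sB v_i=|\xi|^{-1}(\sM_0-\sM_b)\tilde v_i$. Since $\sA=\sM_0$,
\begin{equation}\label{eq:key}
\sT v_j=\sM_0v_j-|\xi|^{-1}(\sM_0-\sM_b)\tilde v_{j+1}+\tfrac12|\xi|\,(\sM_0-\sM_b)\tilde v_j .
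\end{equation}
Apply $J_{\sT v_j}$ to this identity. Bound each of the five terms on the right by~\eqref{eq:orthog} and~\eqref{eq:Mb}, with $r=\kappa_{j+1}(1+|\xi|)^4$. The result is
\[
\|\sT v_j\|_p^2\le3p\,\theta\alpha\,\kappa_{j+1}^2\,Q(\xi)\,(\alpha+s_j+s_{j+1}+s_{j+2}),\qquad Q(\xi):=(1+|\xi|)^8\Big(1+|\xi|+\frac2{|\xi|}\Big).
\]
Each positive moment of $|\xi|$ is bounded uniformly in $D$. The same is true of $\E|\xi|^{-p}$ for $D\ge p+1$, because this chi-square moment is finite for $D>p$ and tends to one as $D\to\infty$. Hence $\E Q^p\le C$. Take $L^{p/2}$ norms over $(\xi,\varphi)$, and use H\"older's inequality and~\eqref{eq:sigma}. The numbers $x_j:=\sigma_j/\alpha$ then satisfy
\begin{equation}\label{eq:rec}
x_j^2\le C\,\frac\theta\lambda\,\kappa_{j+1}^2\,(1+x_j+x_{j+1}+x_{j+2}),\qquad x_0+x_1=1 .
\end{equation}

\paragraph{Step 5: closing the recursion.} We may assume $\theta\le\lambda$. Put $a_j:=\max\{1,x_{2j},x_{2j+1}\}$ and $K_j:=4C\kappa_{2j+2}^2$. By~\eqref{eq:rec}, $a_j^2\le K_j\max\{a_j,a_{j+1}\}$, which implies $a_j\le K_j\sqrt{a_{j+1}}$. Iterating,
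\[
a_1\le\Big(\prod_{j=1}^nK_j^{\,2^{1-j}}\Big)\,a_{n+1}^{\,2^{-n}}\qquad\text{for every }n\ge1 .
\]
Since $\log K_j=O(j\log j)$, the product is bounded by a constant $C'$. Definition~\ref{def:scheme} and Proposition~\ref{prop:chi} bound $\sigma_j$ by $\kappa_{j+m}$ times a finite number that depends on the scheme but not on $j$. Hence $a_{n+1}^{2^{-n}}\to1$, and $a_1\le C'$ regardless of the scheme.

Finally, use $x_2,x_3\le C'$ in~\eqref{eq:rec} for $j=0,1$. This gives $1\le2(x_0^2+x_1^2)\le C''\theta/\lambda$, as required.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:orth} and Theorem~\ref{thm:orth}}\label{app:orth}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Let $P$ be the orthogonal projection onto the span of the block. The residual in $L_k^\perp$ equals
\begin{equation}\label{eq:probe}
R[u]+\frac d{2k}\ip{P^\circ}{\Gamma[u]^\circ},
\end{equation}
and $\E P^\circ=0$. On traceless symmetric matrices, $S\mapsto\E\ip{P^\circ}S^2$ is an orthogonally invariant quadratic form. It is therefore a symmetric quadratic polynomial in eigenvalues that sum to zero, and so equals $c|S|^2$ for some $c$. Summing over an orthonormal basis gives $c\,(d-1)(d+2)/2=|P^\circ|^2=k(d-k)/d$. This proves~\eqref{eq:orth}. The bound on $\gamma_k$ follows from $d^2\le(d-1)(d+2)$.

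For the limit, note that the increments are bounded and $k$ is fixed. Taylor's formula shows that the sum of $r_n[u]$ over a block starting at $m$ equals $k\tau$ times~\eqref{eq:probe} at $(\hX_m,t_m)$, up to a uniform $O(\tau^{3/2})$ error. The block is independent of $\hX_m$. Hence
\[
L^\perp_{k,\tau}(u)=k\tau\sum_{m\in\{0,k,\dots,N-k\}}\E F_u(\hX_m,t_m)+O(\tau^{1/2}),\qquad F_u:=R[u]^2+\gamma_k|\Gamma[u]^\circ|^2 .
\]
By sign symmetry, each $w_n$ is centered given the past. The same expansion thus gives, for every smooth $\psi$,
\[
\E[\psi(\hX_{m+k},t_{m+k})-\psi(\hX_m,t_m)\mid\hX_m]=k\tau\,\cL\psi(\hX_m,t_m)+O(\tau^{3/2}).
\]
The space-time chain observed at block ends is Markov, its jumps tend uniformly to zero, and its generators converge uniformly to $\cL$, whose martingale problem is well posed. By the diffusion approximation theorem~\cite[Section~11.2]{sv}, it converges weakly to $(X_t,t)$. The mean occupation measures therefore converge weakly, and hence uniformly over the functions $F_u$, which are uniformly bounded and Lipschitz.
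\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Put $e=u-\us$ and $\cD^2:=\int_0^1\E R[u]^2(X_t,t)\,\rmd t$. Since $\cL e=R[u]+h[u]-h[\us]$, condition~\eqref{eq:lip} gives $2|e\,\cL e|\le R[u]^2+(1+K)^2e^2+|\nabla e|^2$. Apply It\^o's formula to $\exp(\beta t)e(X_t,t)^2$ with $\beta=1+(1+K)^2$. As $e(\cdot,1)=0$, we obtain
\begin{equation}\label{eq:stab}
\err(u)^2+\int_0^1\E e(X_t,t)^2\rmd t\le\exp(\beta)\,\cD^2 .
\end{equation}
Let $S=(\nabla^2\us)^\circ$. Expanding~\eqref{eq:orth} and dropping a nonnegative term gives
\begin{equation}\label{eq:basic}
\cD^2\le\varepsilon^2+2\gamma_k\int_0^1\big|\E\ip S{\nabla^2e}(X_t,t)\big|\,\rmd t .
\end{equation}

Fix $t$ and write $X_t=\zeta+\sigma G$, where $\sigma^2=s^2+t$ and $G\sim\sN(0,I_d)$ is independent of $\zeta$. Condition on $\zeta$, and let $S_n$ and $e_n$ be the Hermite components of degree $n$ of $S$ and $e$ as functions of $G$. Recall that a component $F_n$ satisfies $\|\nabla_GF_n\|_2^2=n\|F_n\|_2^2$, and that $\nabla_G$ lowers the degree by one. Since $(n+1)(n+2)=2+4n+n(n-1)$,
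\begin{align*}
\sigma^2|\E_G\ip S{\nabla^2e}|&\le\sum_{n\ge0}\sqrt{(n+1)(n+2)}\,\|S_n\|_2\|e_{n+2}\|_2\\
&\le\|e\|_2\big(2\|S\|_2^2+4\|\nabla_GS\|_2^2+\|\nabla_G^2S\|_2^2\big)^{1/2}\le(2+\sigma^2)\|e\|_2 .
\end{align*}
The last step uses the bounds on $\nabla^j\us$ and the fact that removing the trace does not increase Frobenius norms. Average over $\zeta$ and insert the result into~\eqref{eq:basic}. With~\eqref{eq:stab}, this gives $\cD^2\le\varepsilon^2+C\gamma_k\cD$, where $C=2(1+2/s^2)\exp(\beta/2)$. Thus $\cD\le\varepsilon+C\gamma_k$, and~\eqref{eq:stab} completes the proof.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:em}}\label{app:em}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\rho_n=\rho_n[v]$ and $\Gamma=\Gamma[v](\hX_n,t_n)$. Expand $v(x+\sigma gw+\sigma^2f,t+\sigma^2)$ to third order in $\sigma=\sqrt\tau$. This gives
\begin{equation}\label{eq:taylor}
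\rho_n=\frac\tau2\big(\ip{w_n}{\Gamma w_n}-\tr\Gamma\big)+\tau^{3/2}\pi(w_n)+O\big(\tau^2(1+|w_n|)^4\big),
\end{equation}
where $\pi(w)=\frac16\nabla^3v[gw,gw,gw]+\ip{\nabla^2v\,f+\partial_t\nabla v}{gw}$ is evaluated at $(\hX_n,t_n)$. The first term of~\eqref{eq:taylor} is centered and even in $w_n$, and $\pi$ is odd. Claims (i) and (ii) follow, as does $\|\rho_n\|_4\le C\tau$.

For (iii) we may therefore assume that $\tau$ is smaller than a constant. By duality it suffices to prove
\begin{equation}\label{eq:dual}
|\E[\rho_n\psi(\hX_{n+1})]|\le C\tau^2\|\psi(\hX_{n+1})\|_2\qquad\text{for }\psi\in C_c^\infty(\R^d).
\end{equation}

\emph{Truncation.} Fix a smooth $\vartheta:\R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\Theta:=\prod_{i\le n}\vartheta(\tau^{1/4}w_i)$. Gaussian tails give $\mathbb P(\Theta\ne1)\le C\tau^4$, so $\|(1-\Theta)\rho_n\|_2\le C\tau^2$. We may thus replace $\rho_n$ by $\Theta\rho_n$, which vanishes outside $\Omega:=\{\max_{i\le n}|w_i|\le2\tau^{-1/4}\}$.

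\emph{Integration by parts in $w_n$.} For a standard Gaussian $w$ and a test function $F$,
\[
\E[(\ip w{\Gamma w}-\tr\Gamma)F]=\E\ip\Gamma{\nabla_w^2F},\qquad\E[\pi F]=\E\ip{\tilde\pi}{\nabla_wF}.
\]
Here $\tilde\pi$ is a vector of quadratic polynomials depending linearly on the odd cubic $\pi$. Apply these identities to $F=\Theta\psi(\hX_{n+1})$. Each derivative that falls on $\psi$ produces a factor $\sqrt\tau g$. The derivatives of $\Theta$ in $w_n$ are bounded and supported where $1\le\tau|w_n|^4$. Hence
\begin{equation}\label{eq:ibp1}
\E[\Theta\rho_n\psi(\hX_{n+1})]=\tau^2\sum_{|\nu|\le2}\E[F_\nu\,\partial^\nu\psi(\hX_{n+1})],
\end{equation}
where each $F_\nu$ is a function of $(\hX_n,w_0,\dots,w_n)$ that vanishes outside $\Omega$. Its derivatives in $\hX_n$ of order at most $|\nu|$ are bounded by $C(1+|w_n|)^6$. The remainder in~\eqref{eq:taylor} is included in $F_0$.

\emph{Integration by parts in $\hX_0$.} Write $\hX_0=\zeta+sG$ with $G$ standard Gaussian and independent of $\zeta$. For fixed increments, the Jacobian of $\hX_0\mapsto\hX_{n+1}$ is $\mathcal J=(I_d+E_n)\cdots(I_d+E_0)$, where $E_i=\nabla_x(\tau f+\sqrt\tau gw_i)(\hX_i,t_i)$. On $\Omega$ we have $|E_i|\le C\tau^{1/4}\le1/2$ for every initial point, so $\mathcal J$ is invertible. The event $\Omega$ does not depend on $G$. For $F$ vanishing outside $\Omega$, integration by parts in $G$ gives
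\[
\E[F\,\partial_l\psi(\hX_{n+1})]=\E\Big[\psi(\hX_{n+1})\sum_i\Big(\frac{G_i}s-\frac\partial{\partial\hX_0^i}\Big)\big((\mathcal J^{-1})_{il}F\big)\Big].
\]
Applying this at most twice turns~\eqref{eq:ibp1} into $\tau^2\E[\Psi\,\psi(\hX_{n+1})]$. The weight $\Psi$ vanishes outside $\Omega$. On $\Omega$ it is bounded by a fixed polynomial in $|G|$, $|w_n|$, $|\mathcal J^{-1}|$ and the norms of the derivatives of $\hX_n,\hX_{n+1}$ with respect to $\hX_0$ of orders one to three.

\emph{Moments of the weight.} We use the following fact for $q\ge2$. Suppose that an adapted sequence with bounded initial value has increments $\Delta_i=Y_{i+1}-Y_i$ satisfying
\[
\|\Delta_i\|_q\le C\sqrt\tau(1+\|Y_i\|_q),\qquad\|\E[\Delta_i\mid\cF_i]\|_q\le C\tau(1+\|Y_i\|_q).
\]
Then Burkholder's inequality gives $\|Y_j\|_q^2\le C'+C'\tau\sum_{i<j}\|Y_i\|_q^2$, and Gronwall's inequality bounds $\|Y_j\|_q$ uniformly in $j\le N$ and $\tau$. By induction on the order, this applies to the first three derivatives of $\hX_i$. It also applies to $Y_{i+1}=Y_i(I_d+\mathbf 1_iE_i)^{-1}$ with $Y_0=I_d$, where $\mathbf 1_i$ is the indicator of $|w_i|\le2\tau^{-1/4}$. Indeed,
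\[
(I_d+\mathbf 1_iE_i)^{-1}=I_d-\mathbf 1_iE_i+O(\tau(1+|w_i|)^2),\qquad\E[\mathbf 1_iw_i]=0 .
\]
This sequence satisfies $Y_{n+1}=\mathcal J^{-1}$ on $\Omega$. Thus $\|\Psi\|_2\le C$, which proves~\eqref{eq:dual}.

\emph{The dimension-free case.} Let $f=0$ and $g=I_d$. By linearity it suffices to treat $v=U(\ip\omega x,t)$ with $\|U\|_{C^4}\le1$. Then $\rho_n$ depends only on the one-dimensional chain $\ip\omega{\hX_i}$, and the conditional expectation in (ii) is parallel to $\omega$. Given $\zeta$, that chain is independent of the components orthogonal to $\omega$. Hence $\E[\rho_n\mid\hX_{n+1},\zeta]=\E[\rho_n\mid\ip\omega{\hX_{n+1}},\zeta]$. All three bounds now follow from the case $d=1$ and conditional Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:em}]
Let $e_n$, $Z_n$ and $\eta_n$ be the values of $u-\us$, $g^\top\nabla(u-\us)$ and $h[u]-h[\us]$ at $(\hX_n,t_n)$. Write $\rho_n=\rho_n[\us]$ and
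\[
\delta_n:=r_n[u]-\rho_n=e_{n+1}-e_n-\tau\eta_n-\sqrt\tau\ip{Z_n}{w_n},\qquad\delta_I:=\sum_{n\in I}\delta_n .
\]
Set $\cD_a^2:=(k\tau)^{-1}\sum_{I\in\mathcal P_a}\|\delta_I\|_2^2$, and let $\cD^2$ be the average of $\cD_a^2$ over $\cA$. Then
\begin{equation}\label{eq:expand}
L_{k,\tau}(u)-L_{k,\tau}(\us)=\cD^2+2\mathcal C,\qquad\mathcal C:=\frac1{|\cA|}\sum_{a\in\cA}\frac1{k\tau}\sum_{I\in\mathcal P_a}\sum_{j\in I}\E[\rho_j\delta_I].
\end{equation}

\paragraph{Stability.} Put $S_m:=\tau\sum_{m\le n<N}\|\eta_n\|_2$. Since $e_N=0$,
\begin{equation}\label{eq:tel}
e_m+\tau\sum_{n\ge m}\eta_n+\sqrt\tau\sum_{n\ge m}\ip{Z_n}{w_n}=-\sum_{n\ge m}\delta_n .
\end{equation}
Each $\mathcal P_a$ has at most $2/(k\tau)$ blocks. If $m$ is a cut point for $a$, Cauchy--Schwarz therefore bounds the $L^2$ norm of the right side by $\sqrt2\cD_a$. Conditioning on $\cF_m$ gives
\begin{equation}\label{eq:e}
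\|e_m\|_2\le\sqrt2\cD_a+S_m .
\end{equation}
For arbitrary $m$, take~\eqref{eq:tel} at index $0$, which is a cut point for every offset, and subtract its conditional expectation given $\cF_m$. This operation is a contraction on $L^2$, so
\begin{equation}\label{eq:z}
\Big(\tau\sum_{n\ge m}\|Z_n\|_2^2\Big)^{1/2}\le\sqrt2\cD+S_m .
\end{equation}

Choose $\tau_0\le1$ with $K(\tau_0+\sqrt{\tau_0})\le1/2$, and let $0<(m'-m)\tau\le\tau_0$. By~\eqref{eq:lip}, \eqref{eq:e} and~\eqref{eq:z},
\[
S_m-S_{m'}\le K\big(\sqrt2\cD+\tau_0S_m\big)+K\sqrt{\tau_0}\big(\sqrt2\cD+S_m\big).
\]
The first term accounts for dependence on $y$ and is needed only for the shifted loss. There each $n$ is a cut point for the offset $n\bmod k$, and $\tau\sum_{n<N}\cD_{n\bmod k}\le\cD$. It follows that $S_m\le2S_{m'}+C\cD$. Iterating at most $1+2/\tau_0$ times from $S_N=0$ gives $S_0\le C\cD$. Consequently
\begin{equation}\label{eq:stab2}
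\|e_0\|_2+\Big(\tau\sum_{n<N}\|Z_n\|_2^2\Big)^{1/2}\le C\cD,\qquad\|e_m\|_2\le C(\cD_a+\cD)\ \text{ at cut points for }a.
\end{equation}

\paragraph{The cross term.} For all $j,n$ and every square-integrable $\psi(\hX_n)$,
\begin{equation}\label{eq:corr}
|\E[\rho_j\psi(\hX_n)]|\le C\tau^2\|\psi(\hX_n)\|_2 .
\end{equation}
For $n\le j$ this follows from Lemma~\ref{lem:step}(i). For $n>j$, the Markov property makes $\E[\psi(\hX_n)\mid\cF_{j+1}]$ a function of $\hX_{j+1}$, and Lemma~\ref{lem:step}(iii) applies.

Let $j\in I=[m,m')\in\mathcal P_a$. We have
\[
\delta_I=e_{m'}-e_m-\tau\sum_{n\in I}\eta_n-\sqrt\tau\sum_{n\in I}\ip{Z_n}{w_n}.
\]
By~\eqref{eq:corr} and the stability bounds, the first three terms contribute at most $C\tau^2(\cD_a+\cD)$ to $|\E[\rho_j\delta_I]|$. In the last sum, the indices $n>j$ contribute zero. The index $n=j$ contributes at most $C\tau^2\|Z_j\|_2$, by Lemma~\ref{lem:step}(ii). The indices $n<j$ together contribute at most $C\tau^2\cD$, by Lemma~\ref{lem:step}(i) and~\eqref{eq:stab2}. Summing over $j$ and averaging over $a$, we find
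\[
|\mathcal C|\le\frac{C\tau^2}{k\tau}\sum_{j<N}\big(\cD+\|Z_j\|_2\big)\le\frac{C'}k\,\cD .
\]
Now~\eqref{eq:expand} gives $\cD^2\le\varepsilon^2+2C'\cD/k$, so $\cD\le\varepsilon+2C'/k$. Part (a) follows from~\eqref{eq:stab2}. The constants depend only on $K$ and the constant of Lemma~\ref{lem:step}, which proves the dimension-free claim.

\paragraph{The lower bound.} We adapt the perturbation of~\cite[Proposition~3.1]{zl}. Let $v=(1-t)(\us+1+\|\us\|_{C^0})$ and $u=\us-\theta v$ with $\theta>0$. This is a candidate with $\err(u)\ge\theta$. Moreover, $\delta_n=-\theta\rho_n[v]+\tau\psi_n(\hX_n)$, where $|\psi_n|\le C\theta$ by~\eqref{eq:lip}. In particular $\|\delta_n\|_2\le C\theta\tau$, and so $\cD^2\le C_1\theta^2$.

By~\eqref{eq:corr}, $|\E[\rho_j\tau\psi_n(\hX_n)]|\le C\theta\tau^3$ for all $j,n$. For $j\ne n$, Lemma~\ref{lem:step}(i) applied to the later factor gives $|\E[\rho_j\rho_n[v]]|\le C\tau^3$. Finally, \eqref{eq:taylor} and the variance formula for Gaussian quadratic forms give
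\[
\E[\rho_n\rho_n[v]]=\frac{\tau^2}2(1-t_n)\,\E|\Gamma[\us](\hX_n,t_n)|^2+O(\tau^{5/2}).
\]
For each offset, at most $Nk$ pairs $(j,n)$ lie in a common block. Using weak convergence of the EM chain,
\[
\mathcal C=-\frac\theta k\big(\beta_\star+o(1)+O(k\tau)\big),\qquad\beta_\star:=\frac12\int_0^1(1-t)\,\E|\Gamma[\us](X_t,t)|^2\rmd t>0,
\]
where $o(1)\to0$ as $\tau\to0$, uniformly in $k$ and $\theta$. When $k\tau$ is small enough, \eqref{eq:expand} therefore gives
\[
L_{k,\tau}(u)-L_{k,\tau}(\us)\le C_1\theta^2-\beta_\star\theta/k .
\]
The right side vanishes at $\theta=\beta_\star/(C_1k)$, which proves (b).
\end{proof}

\end{document}
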